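# The Exact Limit of Multiple Robustness for Difference-in-Differences Estimation of Causal Effect Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences (DiD) studies with a continuous exposure adjust for confounding through four working models. Hettinger, Lee and Mitra gave an estimator of the effect curve that is consistent in 9 of the 16 patterns of correct and incorrect models. We determine how far this robustness can be extended. Under standard boundedness conditions, a stratified estimator of a continuous curve is consistent at every interior dose in 12 patterns, and at almost every dose in all 16. Its second-order bias involves only the non-additive parts of the model errors. The count of 12 is optimal: in each remaining pattern, every estimator fails at a prescribed dose for some fixed law with one binary covariate and an infinitely differentiable curve. We also give necessary and sufficient conditions under which restrictions on the model errors, or on the curve, restore consistency. In particular, a feature of the curve can be estimated without any correct model exactly when it is continuous in $L_1$.

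## 1 Introduction

A policy seldom reaches all affected units with the same intensity. A city tax, for instance, is easier to avoid near the city limits. Evaluations therefore often target the average effect as a function of the exposure, or dose. A DiD analysis of this curve must adjust for covariates that determine who receives the policy (Abadie, 2005; Sant'Anna and Zhao, 2020) and for covariates that determine the dose.

Hettinger, Lee and Mitra (2024), hereafter HLM, do so with two pairs of working models. The *dose models* describe the exposure density and the outcome trend among treated units. The *control models* describe the probability of treatment and the trend among controls. Building on Kennedy et al. (2017), their main result (Theorem 3) proves consistency at an interior dose when one model in each pair is correct. This covers 9 of 16 patterns. They regard the drop from the usual 3 of 4 as a necessary price of the second source of confounding.

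Related work provides sample splitting and inference for dose-response curves (Colangelo and Lee, 2020; Takatsu and Westling, 2022), including DiD versions (Zhang, 2024; Haddad et al., 2024). These guarantees need a product of nuisance errors to vanish. Higher-order estimators give faster rates for smooth nuisance functions (Bonvini and Kennedy, 2022; Zhang, Liu and Zhang, 2026). Closest to our positive results, Huling, Greifer and Chen (2021) obtain consistency without a correct working model when the true outcome regression is smooth.

In the other direction, lower bounds such as those of Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023) concern uniform performance. Their unfavorable law changes with the sample size. They do not limit a theorem like that of HLM, in which the law is fixed and regression functions can be learned in mean square without any model (Stone, 1977). Fixed-law obstructions have been found for conditional independence testing (Boeken et al., 2026; Sutherland, 2026). We know of none for the value of a smooth causal effect curve.

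In this work, we remove the requirement of a correct control model. We also replace the requirement of a correct dose model by a condition that holds automatically at almost every dose. We then prove matching impossibility results. The first step, taken alone, applies the classical idea of universal consistency, and almost-everywhere consistency is also classical in ordinary regression (Devroye, 1981). The main contributions are the weaker condition at a prescribed dose, the bias bound behind it, and the exact converses.

Section 2 presents the estimator and its guarantees. Section 3 establishes the limits of robustness, Section 4 treats restricted classes of curves, and Section 5 discusses the scope of the results. All proofs are in the Web Appendices.

## 2 Methods

### 2.1 Setting

We observe $n$ independent copies of $(X,A,D,Y_0,Y_1)$. The covariate $X$ takes values in a standard Borel space $\mathbb X$, and $A\in\{0,1\}$ indicates the intervention group. Treated units receive a dose $D\in[0,1]$. Outcomes are measured before and after the intervention, and $Y=Y_1-Y_0$ is the trend. Writing $Y_1^{(1,\delta)}$ and $Y_1^{(0,\emptyset)}$ for the potential outcomes under dose $\delta$ and under no intervention, the target is

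$$\Psi(\delta)=E\big[Y_1^{(1,\delta)}-Y_1^{(0,\emptyset)}\mid A=1\big],\qquad 0<\delta<1 .$$

The four nuisance functions are the dose density $\pi_D(t\mid x)$ among treated units, the propensity score $\pi_A(x)=P(A=1\mid X=x)$, and

$$\mu_1(t,x)=E[Y\mid A=1,D=t,X=x],\qquad \mu_0(x)=E[Y\mid A=0,X=x].$$

Let $Q$ and $Q_0$ be the laws of $X$ among treated and control units. Their $L_2$ norms are $\|\cdot\|_Q$ and $\|\cdot\|_{Q_0}$.

### 2.2 Identification

**Assumption 1 (Causal Conditions).** There is no anticipation or interference, and observed outcomes equal the corresponding potential outcomes. Given $X$, the mean of $Y_1^{(0,\emptyset)}-Y_0$ is the same in both groups. Given $X$ and $A=1$, the mean of $Y_1^{(1,t)}-Y_0$ is unchanged by further conditioning on $D=t$.

**Assumption 2 (Positivity and Moments).** For some $\epsilon>0$ and $B<\infty$,
$$\epsilon\le\pi_A<1,\qquad \epsilon\le\pi_D\le1/\epsilon,\qquad E[Y^2\mid A,D,X]\le B^2 .$$

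The upper bounds on $\pi_D$ and on the second moment do not appear in the statement of HLM's theorem. Such bounds are customary; see, for example, Bonvini and Kennedy (2022). The other conditions are those of HLM, whose Theorem 1 gives

$$\Psi(t)=\theta(t)-\theta_0,\qquad \theta(t)=\int\mu_1(t,x)\,dQ(x),\qquad\theta_0=\int\mu_0\,dQ .$$

Whenever $\Psi$ has a continuous version, we use that version. No continuity of the nuisance functions is assumed.

### 2.3 Stratified Multiply-Robust Estimator

We first recall the result to be improved. HLM apply local linear regression to the pseudo-outcome
$$\xi=\hat m(D)+\{Y-\hat\mu_1(D,X)\}\hat f(D)/\hat\pi_D(D\mid X),$$
where $\hat m$ and $\hat f$ average $\hat\mu_1$ and $\hat\pi_D$ over treated covariates. They then subtract a doubly robust estimate of $\theta_0$. Their Theorem 3 gives consistency when

- (a) $\hat\pi_D$ or $\hat\mu_1$ is consistent, and
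- (b) $\hat\pi_A$ or $\hat\mu_0$ is consistent.

It also requires bounded dose fits with finite uniform entropy integrals, a bandwidth with $h\to0$ and $nh^3\to\infty$, and $\Psi\in C^2$. The density of $D$ and the limiting conditional density of $\xi$ must be continuous in the dose.

Our estimator normalizes the weights within covariate strata. Let $K$ be a bounded symmetric probability density on $[-1,1]$, and put $Z=(D-\delta)/h$. Partition $\mathbb X$ into nonrandom strata $\mathbb X_1,\dots,\mathbb X_J$, and let $S$ be the index of the stratum containing $X$. Both $h$ and the partition depend on $n$.

Split the sample into three folds of equal size. Within a fold, let $\hat Q_j$ be the fraction of treated units in stratum $j$. For a variable $R$ and $\lambda\in\mathbb R$, define

$$W_i(\lambda)=\frac{K(Z_i)e^{\lambda Z_i}}{h\,\hat\pi_D(D_i\mid X_i)},\qquad 
\mathbb S_\lambda[R]=\sum_j\hat Q_j\frac{\sum_{i:A_i=1,S_i=j}W_i(\lambda)R_i}{\sum_{i:A_i=1,S_i=j}W_i(\lambda)},$$

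with $0/0=0$. The procedure has four steps.

1. On the first fold, fit $\hat\pi_D,\hat\mu_1,\hat\pi_A,\hat\mu_0$ by any method. Put $\hat o=\hat\pi_A/(1-\hat\pi_A)$.
2. On the second fold, let $\hat m(t)$ be the treated average of $\hat\mu_1(t,X_i)$. Let $\hat\lambda$ solve $\mathbb S_\lambda[Z]=0$, with $\hat\lambda=0$ if there is no unique solution.
3. On the third fold, which has $N$ treated units, compute
$$\hat\theta(\delta)=\mathbb S_{\hat\lambda}\big[Y-\hat\mu_1(D,X)+\hat m(D)\big],$$
$$\hat\theta_0=\frac1N\sum_{i:A_i=1}\hat\mu_0(X_i)+\sum_j\hat Q_j\frac{\sum_{i:A_i=0,S_i=j}\hat o(X_i)\{Y_i-\hat\mu_0(X_i)\}}{\sum_{i:A_i=0,S_i=j}\hat o(X_i)} .$$
4. Report $\hat\Psi(\delta)=\hat\theta(\delta)-\hat\theta_0$.

The normalization is ordinary post-stratification. The tilt $e^{\lambda Z}$ removes the linear smoothing bias while keeping the weights nonnegative, as in the reweighted kernel estimator of Hall, Wolff and Yao (1999).

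Let $E_h$ and $\|\cdot\|_h$ denote expectation and $L_2$ norm when $Z\sim K$ and $X\sim Q$ are independent and $D=\delta+hZ$. Fitted functions are held fixed under $E_h$.

**Assumption 3 (Tuning).** $h\to0$ and $J/(nh)\to0$. The partitions are nested in $n$ and generate the $\sigma$-field of $\mathbb X$. The fits satisfy $|\hat\mu_1|,|\hat\mu_0|\le B$, $\epsilon\le\hat\pi_D\le1/\epsilon$ and $\epsilon\le\hat\pi_A\le1-\epsilon$.

**Assumption 4 (Limits).** There are nonrandom functions $\bar\pi_D,\bar\mu_1,\bar\mu_0$, obeying the same bounds, such that
$$\|\hat\pi_D-\bar\pi_D\|_h+\|\hat\mu_1-\bar\mu_1\|_h+\|\hat\mu_0-\bar\mu_0\|_{Q_0}\to_p0 .$$

The limits may be wrong. HLM also assume that limits exist in their proof. The bound on $\hat\pi_A$ can always be enforced by truncation, because Theorem 1 does not need that model to be correct.

Call a bounded function $e(t,x)$ *additive at $\delta$* if there are a measurable function $c$ and a function $g\in L_2(Q)$ such that
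$$\frac1{2h}\int_{\delta-h}^{\delta+h}\|e(t,\cdot)-c(t)-g\|_Q^2\,dt\to0\qquad(h\to0).$$

**Theorem 1 (Multiple Robustness).** *Let Assumptions 1–4 hold, and let $\delta$ be a Lebesgue point of $\Psi$, for example a continuity point. If*

$$\log(\pi_D/\bar\pi_D)\quad\text{or}\quad\mu_1-\bar\mu_1\quad\text{is additive at }\delta,\tag{a*}$$

*then $\hat\Psi(\delta)\to_p\Psi(\delta)$. Condition (a\*) holds in each of the following cases:*

1. *One of the two dose models is correct.*
2. *One of the two errors in (a\*) is continuous in the dose at $\delta$ for $Q$-almost every $x$.*
3. *The models are arbitrary, and $\delta$ lies outside a Lebesgue-null set determined by the law and the limits.*

Web Appendix A contains the proof. Condition (b) has disappeared, and (a) is the first special case of (a\*). The curve need not be differentiable. The entropy condition is removed by sample splitting, a possibility that HLM mention. Table 1 compares the guarantees.

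**Table 1.** Interior doses at which consistency is guaranteed for a smooth curve.

| Pattern | Number | HLM | Theorem 1 |
|---|---|---|---|
| One correct model in each pair | 9 | every dose | every dose |
| A correct dose model, both control models wrong | 3 | none | every dose |
| Both dose models wrong | 4 | none | almost every dose |

### 2.4 Convergence Rates and Uncertainty Quantification

The extra robustness does not slow convergence. With $o=\pi_A/(1-\pi_A)$, define

$$r_1=\inf_{c,g}\|\log(\pi_D/\hat\pi_D)-c(D)-g(S)\|_h,\qquad s_1=\inf_{c,g}\|\mu_1-\hat\mu_1-c(D)-g(S)\|_h,$$
$$r_0=\inf_g\|\log(\hat o/o)-g(S)\|_Q,\qquad s_0=\inf_g\|\mu_0-\hat\mu_0-g(S)\|_Q .$$

These are the nuisance errors after the main effects of dose and stratum are removed.

**Theorem 2 (Rate and Inference).** *Let Assumptions 1–3 hold, with $\pi_A\le1-\epsilon$ and $\Psi$ twice continuously differentiable near $\delta$.*

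*(i) We have*
$$\hat\Psi(\delta)-\Psi(\delta)=O_p\Big(\frac1{\sqrt{nh}}+h^2+\frac J{nh}+r_1s_1+r_0s_0\Big).$$

*(ii) Suppose also that, given $(D,X)$ and $A=1$, the trend has bounded fourth moment and variance bounded away from zero. Let $nh^5\to0$, $J^2=o(nh)$ and $r_1s_1+r_0s_0=o_p\{(nh)^{-1/2}\}$. Divide the third fold into a fixed number $G\ge2$ of equal parts and apply Steps 3–4 to each. If $\bar\Psi$ and $\hat\sigma$ are the sample mean and standard deviation of the $G$ estimates, then $\sqrt G\{\bar\Psi-\Psi(\delta)\}/\hat\sigma$ converges in law to Student's $t_{G-1}$.*

Web Appendix B contains the proof. The grouping device in (ii) is that of Ibragimov and Müller (2010).

The rate in HLM's Web Appendix C has the same form as (i), without $J/(nh)$ and with the full nuisance errors in the products. Taking $c=g=0$ shows that our bound is never of larger order when $J=O(\sqrt{nh})$.

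It can be much smaller. Let $X=\pm1$ with equal probability, and let
$$\pi_A=\tfrac12,\qquad\mu_0=0,\qquad\mu_1(t,x)=x,\qquad\pi_D(t\mid x)=1+\tfrac x2\cos\{2\pi(t-\delta)\}.$$
Use the correct control models together with $\hat\pi_D=1$ and $\hat\mu_1=0$. Here $\Psi\equiv0$, but the HLM estimator tends to $1/2$. With two strata, $s_1=s_0=0$, so $\hat\Psi(\delta)=O_p(n^{-2/5})$ for $h\asymp n^{-1/5}$.

## 3 Limits of Robustness

### 3.1 Both Dose Models Misspecified

Without confounding, continuity of the curve is enough for consistency at a given dose. With confounding, even infinite differentiability is not.

**Theorem 3 (No Thirteenth Pattern).** *Fix $\delta\in(0,1)$ and one of the four patterns in which both dose models are wrong. There are constant working models such that, for every sequence of estimators $\tilde\Psi_n$, some law $P$ not depending on $n$ has these properties:*

1. *Assumptions 1–2 hold, $X$ is binary, and the working models follow the given pattern.*
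2. *$\Psi\in C^\infty$, $D$ is uniform among treated units, and the conditional density of $\xi$ given $D=t$ is smooth in $t$.*
3. *$\limsup_nP\{|\tilde\Psi_n-\Psi(\delta)|\ge1/5\}\ge1/2$.*

Web Appendix C contains the proof. These laws and fits satisfy all of HLM's regularity conditions. Theorems 1 and 3 therefore show that the largest attainable count is exactly 12 of 16.

The obstruction comes from pooling nearby doses. If confounding changes rapidly with the dose, the data resemble a law in which $\pi_D$ and $\pi_D\mu_1$ have been averaged over those doses. The curve depends on the ratio of these two functions, so averaging can change it.

### 3.2 Restrictions on the Model Errors

We next ask which conditions on the errors could replace (a). Fix $\delta$, $Q$, $\bar\pi_D$ and $\bar\mu_1$. The *error profile* at dose $t$ is the pair of functions of $x$ given by

$$u_t=\frac{\pi_D(t\mid\cdot)}{\bar\pi_D(t\mid\cdot)},\qquad v_t=(\mu_1-\bar\mu_1)(t,\cdot)-\int(\mu_1-\bar\mu_1)(t,\cdot)\,dQ .$$

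For $L>1$, define the following subsets of $L_2(Q)$:
$$\mathcal U_L=\{u:1/L\le u\le L\},\qquad\mathcal V_L=\Big\{v:|v|\le L,\ \int v\,dQ=0\Big\}.$$

A *restriction* is any nonempty set $\mathcal K\subset\mathcal U_L\times\mathcal V_L$. Let $\mathcal P(\mathcal K)$ consist of the laws that satisfy Assumptions 1–2 for some constants, have treated covariate law $Q$ and $\Psi\in C^2$, and have $(u_t,v_t)\in\mathcal K$ for almost all $t$ near $\delta$. A correct dose model places the profiles in $\{1\}\times\mathcal V_L$ or in $\mathcal U_L\times\{0\}$.

Let $\mathcal P_0$ be the union of $\mathcal P(\mathcal K)$ over all one-point restrictions. These are the laws whose error profile is constant near $\delta$. We require consistency on $\mathcal P_0$ as a baseline, and $\hat\Psi$ meets it by Theorem 1.

Call $\mathcal K$ *neutral* if
$$\int\frac{\sum_kp_ku_kv_k}{\sum_kp_ku_k}\,dQ=0\tag{1}$$
for every finite family $(u_k,v_k)\in\mathcal K$ and every probability vector $p$. Neutrality says that pooling permitted profiles creates no spurious effect.

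**Theorem 4 (Maximal Robustness).**

*(i) Some estimator of $\Psi(\delta)$ is consistent at every law in $\mathcal P_0\cup\mathcal P(\mathcal K)$ if and only if $\mathcal K$ is neutral. The estimator may use $\mathcal K$, $Q$, $\bar\pi_D$ and $\bar\mu_1$.*

*(ii) The restriction $\mathcal U_L\times\mathcal V$ is neutral if and only if $\mathcal V$ has one element. The restriction $\mathcal U\times\mathcal V_L$ is neutral if and only if all elements of $\mathcal U$ are proportional.*

*(iii) Let $\mathcal K$ be neutral. Suppose that it has one of the forms in (ii), or that its $u$-components are relatively compact in $L_2(Q)$. Then, under Assumptions 3–4, $\hat\Psi(\delta)$ is consistent on $\mathcal P_0\cup\mathcal P(\mathcal K)$.*

Web Appendix D contains the proof. By (ii), additivity of the error is the weakest restriction of this kind on a single dose model.

The compactness in (iii) is automatic for discrete covariates. In that case $\hat\Psi$, which does not use $\mathcal K$, succeeds whenever any estimator does. Neutrality also covers cases in which neither error is additive. For example, it holds if every $u$ depends only on a subvector $X'$ and $E_Q[v\mid X']$ is the same for all $v$. This example is related to the collaborative double robustness of van der Laan and Gruber (2010).

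## 4 Application to Restricted Effect Curves

An analyst may know something about the curve and nothing about the working models. Let $I\subset(0,1)$ be a nondegenerate compact interval, and let $\mathcal C$ be a uniformly bounded class of continuous functions on $I$. Let $\Phi$ map $\mathcal C$ into a separable metric space. Suppose $\mathbb X$ has at least two points.

**Theorem 5 (Estimable Features).** *Some estimator of $\Phi(\Psi|_I)$ is consistent at every law satisfying Assumptions 1–2, for some constants, with $\Psi|_I\in\mathcal C$ if and only if $\Phi$ is continuous on $\mathcal C$ in the $L_1(I)$ metric. In that case, one such estimator applies $\Phi$ to an approximate $L_1$ projection of a truncated $\hat\Psi$ onto $\mathcal C$.*

Web Appendix E contains the proof. We note three consequences.

- For monotone, convex or equicontinuous classes, $L_1$ convergence within $\mathcal C$ implies uniform convergence on interior compact sets. Such curves can therefore be estimated consistently there, in supremum norm, in all 16 patterns. For monotone curves, this dispenses with the double robustness condition used for consistency by Westling, Gilbert and Carone (2020).
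- The polynomials $\{1-(t-\delta)^2\}^l$ tend to zero in $L_1$ and equal one at $\delta$. Knowing that the curve is unimodal, or a polynomial of unknown degree, therefore does not make $\Psi(\delta)$ estimable.
- No test of $\Psi|_I\equiv0$ has error probability tending to zero at every law, even if the curve is known to be constant on $I$.

## 5 Discussion

The second source of confounding in a DiD design need not reduce robustness. The attainable fraction is $12/16$, the same as for an ordinary doubly robust estimator. When both dose models are wrong, consistency can still be obtained outside a null set of doses, and no estimator can eliminate that exceptional set.

The results have limits. Theorem 1 gives no rate, and with many continuous covariates the strata refine slowly, so good working models remain valuable. Theorem 4 treats restrictions imposed dose by dose. It does not treat restrictions on how profiles vary between doses.

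Finally, we enlarge the guarantee of HLM's theorem but do not dominate their estimator at every law. Their pseudo-outcome stays conditionally unbiased if the identity of the correct dose model switches erratically with the dose. The corresponding restriction is not neutral, by (D1) below. By Theorem 4, no estimator can cover it together with $\mathcal P_0$.

## Web Appendix A: Proof of Theorem 1

We condition on the indicators $A_i$. With probability tending to one, each fold contains a number of order $n$ of units from each group. The symbol $\lesssim$ hides constants that do not depend on $n$, the stratum or the fits. Strata of probability zero are ignored.

Let $\Pi g=E_Q[g\mid S]$. By martingale convergence, $\Pi g\to g$ in $L_2(Q)$. Since $\Pi$ is a contraction, this convergence is uniform on relatively compact sets.

**Lemma A1.** *Let $(X_i,W_i,R_i)$, $i\le N$, be independent and identically distributed. Suppose that $0\le W\lesssim1/b$ for some $b\in(0,1]$, that $E[W\mid X]\asymp1$, and that $E[R^2\mid X,W]\lesssim1$. Write $I_j=1(S=j)$ and $P_j=EI_j$, and put*
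$$a_j=\frac{E[I_jWR]}{E[I_jW]},\qquad\hat a_j=\frac{\sum_iI_{ij}W_iR_i}{\sum_iI_{ij}W_i},\qquad\ell_j=\frac{\sum_iI_{ij}W_i(R_i-a_j)}{NE[I_jW]} .$$
*Then $|a_j|\lesssim1$, the $\ell_j$ are centered and uncorrelated, and*
$$E\ell_j^2\lesssim\frac1{NbP_j},\qquad E(\hat a_j-a_j)^2\lesssim1\wedge\frac1{NbP_j},\qquad E|\hat a_j-a_j-\ell_j|\lesssim\frac1{NbP_j}.$$

*Proof.* The number $a_j$ is an average of bounded conditional means. The summands of $\ell_j$ are centered and have disjoint supports for different $j$, so the $\ell_j$ are uncorrelated.

Let $\rho_j=\sum_iI_{ij}W_i/(NE[I_jW])$, which has mean one. Since $E[I_jW^2]\lesssim P_j/b$, the variances of $\rho_j$ and $\ell_j$ are $\lesssim1/(NbP_j)$. Also $\rho_j(\hat a_j-a_j)=\ell_j$, including when $\rho_j=0$.

By Jensen's inequality, $\hat a_j$ has bounded second moment given all $(X_i,W_i)$. Hence $E(\hat a_j-a_j)^2\lesssim1$, and also
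$$E(\hat a_j-a_j)^2\lesssim E\ell_j^2+P(\rho_j<1/2)\lesssim1/(NbP_j).$$
For the last bound, apply Cauchy–Schwarz to $\hat a_j-a_j-\ell_j=(\hat a_j-a_j)(1-\rho_j)$. ∎

**Expansion of the stratified mean.** Put $Q_j=Q(\mathbb X_j)$ and
$$\hat u=\pi_D/\hat\pi_D\in[\epsilon^2,\epsilon^{-2}],\qquad\omega_\lambda=\frac{e^{\lambda Z}\hat u}{E_h[e^{\lambda Z}\hat u\mid S]} .$$

Condition on the earlier folds. Let $\lambda$ lie in a fixed bounded interval, and let $R$ have bounded second moment given $(D,X)$. Lemma A1 applies to treated units with $b=h$, because
$$E[W\mid X]=\int K(z)e^{\lambda z}\hat u(\delta+hz,X)\,dz .$$
Now write
$$\sum_j(\hat Q_j\hat a_j-Q_ja_j)=\sum_j(\hat Q_j-Q_j)a_j+\sum_jQ_j(\hat a_j-a_j)+\sum_j(\hat Q_j-Q_j)(\hat a_j-a_j).\tag{A1}$$

The first sum on the right is a centered average of bounded variables. The third has expected absolute value
$$\lesssim\sum_j(Q_j/n)^{1/2}(nhQ_j)^{-1/2}\le J/(nh).$$
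Applying the lemma to the second sum gives
$$\mathbb S_\lambda[R]=E_h\big[\omega_\lambda E(R\mid D,X,A=1)\big]+\sum_jQ_j\ell_j+\mathrm{rem},\tag{A2}$$
where $E(\sum_jQ_j\ell_j)^2\lesssim1/(nh)$ and $E|\mathrm{rem}|\lesssim n^{-1/2}+J/(nh)$.

**Lemma A2.** *Let $\eta_n=(nh)^{-1/2}+J/(nh)$ and $M(\lambda)=E_h[\omega_\lambda Z]$. There is a constant $\Lambda$ such that $P(|\hat\lambda|\le\Lambda)\to1$. Moreover, $M(\hat\lambda)=O_p(\eta_n)$.*

*Proof.* For $\lambda\ge0$,
$$E_h[Ze^{\lambda Z}\hat u\mid S]\ge\epsilon^2\int_0^1ze^{\lambda z}K(z)\,dz-\epsilon^{-2},$$
which is positive at some constant $\lambda=\Lambda_0$. The symmetric bound holds at $-\Lambda_0$. So $M$ has a zero $\lambda^*\in(-\Lambda_0,\Lambda_0)$. Set $\Lambda=\Lambda_0+1$.

The derivative $M'$ is an average of within-stratum variances of $Z$. For $|\lambda|\le\Lambda$, these variances are taken under densities comparable to $K$, so $M'\asymp1$.

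Apply (A2) to $R=Z1(|Z|\le1)$ at the two points $\lambda^*\pm k\eta_n$. For fixed $k$ and large $n$, Markov's inequality shows that $\mathbb S_\lambda[Z]$ has opposite signs at these points with probability $1-O(1/k)$.

The derivative of $\lambda\mapsto\mathbb S_\lambda[Z]$ is a weighted sum of empirical variances. This function is therefore constant or strictly increasing. It follows that $\hat\lambda-\lambda^*=O_p(\eta_n)$. Since $\eta_n\to0$, both claims hold. ∎

From now on, work on the event $|\hat\lambda|\le\Lambda$ and write $\omega=\omega_{\hat\lambda}$. Then $\omega$ is bounded and $E_h[\omega\mid S]=1$. Conditional expectation is a contraction. Hence the map $\hat u\mapsto\omega$ is Lipschitz in $\|\cdot\|_h$ on functions lying between fixed positive constants.

Define
$$\hat v=\mu_1-\hat\mu_1-\int(\mu_1-\hat\mu_1)\,dQ,\qquad\zeta(t)=\hat m(t)-\int\hat\mu_1(t,\cdot)\,dQ .$$
The variable averaged in Step 3 has conditional mean $\theta(D)+\hat v(D,X)+\zeta(D)$. Also $E\|\zeta\|_h^2\lesssim1/n$. Therefore (A2) yields
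$$\hat\theta(\delta)=E_h[\omega\theta(D)]+E_h[\omega\hat v]+\sum_jQ_j\ell_j+O_p\{n^{-1/2}+J/(nh)\}.\tag{A3}$$

**Lemma A3.** $|E_h[\omega\hat v]|\lesssim r_1s_1$.

*Proof.* Under $E_h$, the variables $D$ and $S$ are independent. The projection of a function $f$ onto the sums $c(D)+g(S)$ is therefore
$$E_h[f\mid D]+E_h[f\mid S]-E_hf .$$
Since $E_h[\hat v\mid D]=0$, the function $v^\circ=\hat v-E_h[\hat v\mid S]$ satisfies $\|v^\circ\|_h=s_1$ and $E_h[v^\circ\mid D]=0$. Since $E_h[\omega\mid S]=1$ and $E_h\hat v=0$, we have $E_h[\omega\hat v]=E_h[\omega v^\circ]$.

Let $c(D)+g(S)$ be the projection of $\log\hat u$, which is bounded. Define $\omega^*$ as $\omega$ with $e^{c(D)+g(S)}$ in place of $\hat u$. Then $\|\omega-\omega^*\|_h\lesssim r_1$.

The factor $e^{g(S)}$ cancels in $\omega^*$. So $\omega^*$ depends only on $D$ and is orthogonal to $v^\circ$. Thus
$$E_h[\omega\hat v]=E_h[(\omega-\omega^*)v^\circ],$$
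and Cauchy–Schwarz finishes the proof. ∎

**The treated component.** At a Lebesgue point,
$$|E_h[\omega\theta(D)]-\theta(\delta)|\lesssim\frac1h\int_{\delta-h}^{\delta+h}|\theta(t)-\theta(\delta)|\,dt\to0 .$$
Both $r_1$ and $s_1$ are bounded. If $\mu_1-\bar\mu_1$ is additive at $\delta$, with components $c$ and $g$, then
$$s_1\le\|\hat\mu_1-\bar\mu_1\|_h+\|\mu_1-\bar\mu_1-c-g\|_h+\|g-\Pi g\|_Q\to_p0 .$$
If instead $\log(\pi_D/\bar\pi_D)$ is additive at $\delta$, the same argument gives $r_1\to_p0$. By (A3) and Lemma A3, $\hat\theta(\delta)\to_p\theta(\delta)$.

**The control component.** Apply Lemma A1 to control units with $b=1$, $W=\hat o(X)$ and $R=Y-\hat\mu_0(X)$. Put $e_0=\mu_0-\hat\mu_0$. Because $\pi_A<1$, we have $Q\ll Q_0$. Uniformly bounded functions that tend to zero in $L_1(Q_0)$ therefore do so in $L_1(Q)$.

Let $\phi_n$ equal $1\wedge\{nQ_0(\mathbb X_j)\}^{-1/2}$ on $\mathbb X_j$. Then $\int\phi_n\,dQ_0\le\sqrt{J/n}\to0$. The $\hat Q_j$ are independent of the control data, so
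$$E\sum_j\hat Q_j|\hat a_j-a_j|\lesssim\int\phi_n\,dQ\to0 .$$
Consequently,
$$\hat\theta_0-\theta_0=\int(a_S-e_0)\,dQ+o_p(1).$$

Since $\hat o\asymp1$,
$$\int|a_S-e_0|\,dQ_0\lesssim\big\|e_0-E_{Q_0}[e_0\mid S]\big\|_{Q_0}.$$
The right side tends to zero in probability by Assumption 4 and martingale convergence. Absolute continuity now gives $\hat\theta_0\to_p\theta_0$.

**The three cases.** In case 1, take $c=g=0$. In cases 2 and 3, take $c=0$ and $g=e(\delta,\cdot)$, where $e$ is the error in question. Case 2 follows from bounded convergence. Case 3 follows from the Lebesgue differentiation theorem for the bounded measurable map $t\mapsto e(t,\cdot)$ into the separable space $L_2(Q)$. ∎

## Web Appendix B: Proof of Theorem 2

Equation (A3) and Lemmas A1–A3 did not use Assumption 4. Taylor's theorem and Lemma A2 give
$$E_h[\omega\theta(D)]=\theta(\delta)+h\theta'(\delta)M(\hat\lambda)+O(h^2)=\theta(\delta)+O_p(h\eta_n+h^2).$$

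For the controls, $dQ/dQ_0$ is proportional to $o$ and is now bounded above and away from zero. Put $u_0=\hat o/o$ and $\omega^{(0)}=u_0/\Pi u_0$. Then $\sum_jQ_ja_j=\int\omega^{(0)}e_0\,dQ$. Lemma A1 and (A1) give
$$\hat\theta_0-\theta_0=\int(\omega^{(0)}-1)e_0\,dQ+O_p(n^{-1/2}+J/n).$$

Since $\Pi\omega^{(0)}=1$, we may replace $e_0$ by $e_0-\Pi e_0$, whose norm is $s_0$. Also
$$\|\omega^{(0)}-1\|_Q\lesssim\|u_0-\Pi u_0\|_Q\le\|u_0-e^{\Pi\log u_0}\|_Q\lesssim r_0 .$$
The integral is therefore $O(r_0s_0)$. Together with (A3) and Lemma A3, this proves (i).

Under the conditions of (ii), every error term except the treated sum $\sum_jQ_j\ell_j$ is $o_p\{(nh)^{-1/2}\}$. Given the first two folds, that sum is the treated average of independent centered copies of
$$W(R-a_S)/E[W\mid S].$$
These have variance of order $1/h$ and fourth moment $O(h^{-3})$. Lyapunov's condition holds because $nh\to\infty$.

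The $G$ averages are conditionally independent, and the ratios of their sample sizes tend to one. After a common scaling, the $G$ estimation errors thus converge jointly to independent standard normal variables. The continuous mapping theorem gives (ii). ∎

## Web Appendix C: Proof of Theorem 3

All three converses use one construction. It combines rapid switching, familiar from relaxed control (Warga, 1972), with a category argument in the tradition of Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken et al. (2026) use a category argument for conditional independence.

Fix a compact interval $I\subset(0,1)$ and a law $Q$. Take bounded measurable pairs $(\pi^k,\mu^k)$, $k\le m$, on $I\times\mathbb X$. Assume that each $\pi^k$ is bounded away from zero and that $\int_I\max_k\pi^k(t,x)\,dt\le3/4$.

A *schedule* is a measurable map $p$ from $I$ to the probability simplex in $\mathbb R^m$. It is *pure* if its values are vertices. Each schedule defines a law $P_p$ as follows.

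- $X\sim Q$, $\pi_A=1/2$, $Y_0=0$ and $\mu_0=0$.
- On $I$, $\pi_D=\sum_kp_k\pi^k$ and $\pi_D\mu_1=\sum_kp_k\pi^k\mu^k$.
- Off $I$, the remaining dose probability is spread uniformly and $\mu_1=0$.
- $Y=B_0U+\varepsilon$, where $B_0\ge\max_k\sup|\mu^k|$ is a positive constant. Here $U=\pm1$ has the required conditional mean, and $\varepsilon$ is independent standard normal noise.

Assumption 2 holds. Assumption 1 holds when the potential outcomes are drawn with these conditional laws, independently of $(A,D)$ given $X$.

**Lemma C1.** *Let $E_n$ be events determined by $n$ observations. Suppose that, for each pure $p$, $P_p^n(E_n)\le1/2$ for all large $n$. Then there are a pure $p^*$, a radius $\rho>0$ and an integer $n_0$ such that $P_p^n(E_n)\le1/2$ for all $n\ge n_0$ and every schedule $p$, pure or not, with $\int_I|p-p^*|_1<\rho$.*

*Proof.* Write $p^{(l)}\rightharpoonup p$ if $\int_Ifp^{(l)}\to\int_Ifp$ for every integrable $f$.

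The laws $P_p$ have uniformly bounded densities with respect to one finite measure. Its outcome component can be taken as $N(B_0,1)+N(-B_0,1)$. The densities are affine in $(\pi_D,\pi_D\mu_1)$. Thus the $P_p$-integral of any integrable function has the form $c+\sum_k\int_If_kp_k$, with each $f_k$ integrable, and is continuous under $\rightharpoonup$.

The same continuity holds for $P_p^n$-integrals of product functions, whose span is dense in $L_1$. Hence $p^{(l)}\rightharpoonup p$ implies $P^n_{p^{(l)}}(E_n)\to P_p^n(E_n)$ for each fixed $n$.

The pure schedules form a complete space in the $L_1$ metric, and convergence in that metric implies $\rightharpoonup$. This space is covered by the closed sets
$$F_k=\{p\text{ pure}:P_p^n(E_n)\le1/2\text{ for all }n\ge k\}.$$
By Baire's theorem, some $F_{n_0}$ contains all pure schedules within some distance $\rho$ of a pure $p^*$.

Now let $p$ be any schedule with $\int_I|p-p^*|_1<\rho$. Divide $I$ into $l$ equal intervals. Divide each such interval $I'$ into pieces of lengths $\int_{I'}p_k$, and let $p^{(l)}$ equal the $k$th vertex on the $k$th piece. Then $p^{(l)}\rightharpoonup p$, as one checks first for continuous $f$ and then by density.

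Because $p^*$ is pure, $|q-p^*|_1=2(1-q\cdot p^*)$ for every schedule $q$. Therefore
$$\int_I|p^{(l)}-p^*|_1\to\int_I|p-p^*|_1<\rho .$$
So $p^{(l)}\in F_{n_0}$ for large $l$. Let $l\to\infty$ for each $n\ge n_0$. ∎

The lemma also holds for randomized events, on replacing indicators by functions with values in $[0,1]$.

To prove the theorem, let $Q$ be uniform on $\{-1,1\}$. Let $I$ have length at most $1/2$ and contain $\delta$ in its interior. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $I$ and equal to one near $\delta$. Use the two pairs
$$(\pi^1,\mu^1)=(1+x/2,\ \chi x),\qquad(\pi^2,\mu^2)=(1-x/2,\ -\chi x).$$
With $a=p_1-p_2$, direct calculation gives, on $I$,
$$\pi_D=1+\frac{ax}2,\qquad\mu_1=\chi\,\frac{ax+1/2}{1+ax/2},\qquad\Psi=\chi\,\frac{2(1-a^2)}{4-a^2}.$$
Every pure schedule therefore has $\Psi\equiv0$.

Take $\hat\pi_D=1$ and $\hat\mu_1=0$. Choose $\hat\pi_A\in\{1/2,1/3\}$ and $\hat\mu_0\in\{0,1\}$ to match the prescribed pattern. Then $\xi=Y$. For every schedule, $D$ is uniform among treated units and $E[Y\mid D=t,A=1]=\chi(t)/2$. The conditional density of $\xi$ is thus a normal mixture with smooth weights.

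Let $E_n=\{|\tilde\Psi_n|\ge1/5\}$. If some pure law has $P_p^n(E_n)>1/2$ infinitely often, that law proves the theorem.

Otherwise apply Lemma C1. Take an interval $I'\subset I$ around $\delta$ of length less than $\rho/2$. Let $b$ be a smooth function with values in $[0,1]$, supported in the interior of $I'$ and equal to one near $\delta$. Keep $p=p^*$ off $I'$, and set $a=1-b/2$ on $I'$.

The resulting curve is infinitely differentiable and has $\Psi(\delta)=2/5$. Yet $P_p^n(|\tilde\Psi_n|<1/5)\ge1/2$ for all large $n$. In all the laws used, $|a|\ge1/2$, so both dose models are wrong near $\delta$. ∎

## Web Appendix D: Proof of Theorem 4

**Necessity in (i).** Suppose (1) fails for profiles $(u_k,v_k)$, $k\le m$, at a probability vector $p^0$. Denote the left side of (1) by $F(p)$. This function is smooth and vanishes at the vertices.

Take a sufficiently short interval $I$ around $\delta$, and use the construction of Web Appendix C with
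$$\pi^k=\bar\pi_Du_k,\qquad\mu^k=\bar\mu_1-\int\bar\mu_1\,dQ+v_k .$$
Then $\Psi(t)=F(p(t))$ on $I$. Pure laws have $\Psi\equiv0$ and belong to $\mathcal P(\mathcal K)$.

If $\tilde\Psi_n$ is consistent at these laws, Lemma C1 applies to $E_n=\{|\tilde\Psi_n|\ge|F(p^0)|/2\}$. Choose $I'$ and $b$ as above. Keep $p=p^*$ off $I'$, and set
$$p=(1-b)(1,0,\dots,0)+bp^0\quad\text{on }I'.$$
This law has a smooth curve and a constant profile near $\delta$, so it belongs to $\mathcal P_0$. Its target is $F(p^0)$. Consistency would require $P_p^n(E_n)\to1$, which contradicts the lemma.

**Part (ii).** For two profiles with equal weights, (1) reads
$$\int\frac{u_1}{u_1+u_2}(v_1-v_2)\,dQ=0 .\tag{D1}$$
If $v_1\ne v_2$, this fails for $u_1=1+\kappa(v_1-v_2)$ and $u_2=1-\kappa(v_1-v_2)$ with small $\kappa>0$. If $u_1/u_2$ is not constant, it fails for $v_2=0$ and $v_1$ equal to the centered version of $u_1/(u_1+u_2)$.

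Conversely, suppose that all $v_k$ coincide or that all $u_k$ are proportional. The integrand in (1) is then a constant convex combination of the $v_k$, which integrates to zero.

**Part (iii).** On $\mathcal P_0$, and for the neutral restrictions in (ii), one error is exactly additive near $\delta$. Theorem 1 applies. It remains to treat the compact case.

For any neutral $\mathcal K$, let $\mathcal H$ be the closed convex hull of $\{(u,uv):(u,v)\in\mathcal K\}$ in $L_2(Q)^2$. On $\mathcal H$ we have $1/L\le u\le L$ and $|w|\le L^2$. By (1) and norm continuity,
$$\int(w/u)\,dQ=0\qquad\text{for all }(u,w)\in\mathcal H .\tag{D2}$$

Let $(u^h,w^h)$ be the average of $(u_t,u_tv_t)$ over $t=\delta+hz$, where $z$ has density proportional to $K(z)e^{\hat\lambda z}$. For a law in $\mathcal P(\mathcal K)$ and small $h$, this average lies in $\mathcal H$.

The tilt is the same in every stratum. Assumption 4 and the Lipschitz property of $\omega$ therefore give
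$$E_h[\omega\hat v]=\int\frac{w^h}{\Pi u^h}\,dQ+o_p(1).$$
By (D2), the absolute value of the integral is at most a constant times
$$\|u^h-\Pi u^h\|_Q\le\sup_{(u,v)\in\mathcal K}\|u-\Pi u\|_Q\to0 .$$
The rest of the proof of Theorem 1 is unchanged.

**Sufficiency in (i).** Let $\mathcal K$ be any neutral restriction. List $\mathbb X$ and the strata of all partitions as $B_1=\mathbb X,B_2,\dots$, repeating sets if necessary. Define
$$\Gamma(u,w)=\Big(2^{-k}\int_{B_k}u\,dQ,\ 2^{-k}\int_{B_k}w\,dQ\Big)_{k\ge1}\in\ell_2 .$$
This is an injective compact linear operator, and $\mathcal H$ is weakly compact.

Consider the map $(u,w,s)\mapsto\Gamma(u,w+su)$ on $\mathcal H\times\mathbb R$, with the weak topology on $\mathcal H$. It is continuous. It is injective because (D2) gives $s=\int\{(w+su)/u\}\,dQ$. Its norm tends to infinity with $|s|$, uniformly on $\mathcal H$. Its range $\mathcal G$ is therefore closed, and $s$ is a function on $\mathcal G$ that is uniformly continuous on bounded sets.

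Put
$$h=n^{-1/3},\qquad\bar W=\frac{K(Z)}{h\bar\pi_D(D\mid X)},\qquad\bar R=Y-\bar\mu_1(D,X)+\int\bar\mu_1(D,\cdot)\,dQ .$$
Let $\hat\Gamma$ be the treated average of $\big(2^{-k}1_{B_k}\bar W,\ 2^{-k}1_{B_k}\bar W\bar R\big)_{k\ge1}$. Its variance in $\ell_2$ is $O\{1/(nh)\}$, and $\theta(t)=\theta(\delta)+O(h)$ on the kernel window. With $(u^h,w^h)$ now computed without a tilt,
$$\hat\Gamma=\gamma_n+O_p(n^{-1/3}),\qquad\gamma_n=\Gamma\{u^h,w^h+\theta(\delta)u^h\}.$$

Fix a dense sequence in $\mathcal G$. If some member lies within $n^{-1/6}$ of $\hat\Gamma$, estimate $\theta(\delta)$ by the value of $s$ at the first such member. Otherwise use $\hat\theta(\delta)$, with fits equal to the limits.

On $\mathcal P(\mathcal K)$, the points $\gamma_n$ are bounded and eventually belong to $\mathcal G$, with $s=\theta(\delta)$. The first rule is then used with probability tending to one, and it is consistent.

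On $\mathcal P_0$, the sequence $\gamma_n$ eventually equals a fixed point $\Gamma\{u,u(v+\theta(\delta))\}$. If this point lies in $\mathcal G$, its value of $s$ is $\int\{v+\theta(\delta)\}\,dQ=\theta(\delta)$, and the same conclusion holds. If it does not, the second rule is used with probability tending to one, and Theorem 1 applies.

Subtracting $\hat\theta_0$, computed with constant control fits, completes the proof. ∎

## Web Appendix E: Proof of Theorem 5

Let $B_1>0$ bound the functions in $\mathcal C$.

**Sufficiency.** Compute $\hat\Psi$ with constant working models, and truncate it to $[-B_1,B_1]$. By Theorem 1, it converges in probability to $\Psi$ at almost every dose. Bounded convergence and Fubini's theorem give
$$E\|\hat\Psi-\Psi\|_{L_1(I)}\to0 .$$
From a fixed $L_1$-dense sequence in $\mathcal C$, choose the first member $\tilde\psi$ whose distance from $\hat\Psi$ is within $1/n$ of the infimum. Then
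$$\|\tilde\psi-\Psi\|_{L_1(I)}\le2\|\hat\Psi-\Psi\|_{L_1(I)}+1/n .$$
Continuity of $\Phi$ makes $\Phi(\tilde\psi)$ consistent.

**Necessity.** Suppose that $\psi_l\to\psi$ in $L_1$ within $\mathcal C$, while $\Phi(\psi_l)$ stays at distance at least $2\eta>0$ from $\Phi(\psi)$. Let $Q$ be uniform on two points labeled $\pm1$, and put $H=16B_1$. Use the construction of Web Appendix C with the four pairs
$$\Big(\tfrac12(1+\sigma x/2),\ \psi(t)\Big),\quad\sigma=\pm1,\qquad\text{and}\qquad\Big(\tfrac12,\ \psi(t)+H\tau x\Big),\quad\tau=\pm1 .$$

Every pure schedule has curve $\psi$ on $I$. Placing weight $q$ on a pair of the first kind and $1-q$ on a pair of the second kind gives the curve value
$$\psi(t)-\sigma\tau H\,\frac{2q(1-q)}{4-q^2}.$$

Thus, starting from any of the four pairs, we can move the curve in either direction by choosing the partner. Moving weight $s\le1/2$ to the partner changes the curve continuously, by at least $Hs/4$ in absolute value. Any change $y$ with $|y|\le2B_1=H/8$ is therefore attained with $s\le4|y|/H$. For each starting pair and sign, the least such $s$ is monotone in $|y|$ and hence measurable.

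Suppose a consistent estimator exists, and let $E_n$ be the event that its distance from $\Phi(\psi)$ is at least $\eta$. Lemma C1 supplies $p^*$ and $\rho$. Modify $p^*$ at each dose as just described, with $y=\psi_l(t)-\psi(t)$. The resulting schedule $p$ has curve $\psi_l$ on $I$, and
$$\int_I|p-p^*|_1\le\frac8H\|\psi_l-\psi\|_{L_1(I)}<\rho$$
for large $l$. Fix such an $l$. The lemma gives $P_p^n(E_n)\le1/2$ for all large $n$, whereas consistency at $P_p$ requires $P_p^n(E_n)\to1$. This contradiction proves the theorem. ∎
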